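# A TRIANGLE INEQUALITY FOR THE NONCONVEX ORIENTED DISTANCE FUNCTION AND A SHORT PROOF OF A THEOREM OF TANG AND GAO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonempty proper subset of a normed space, free disposal with respect to a solid convex cone. Tang and Gao showed that, at each boundary point of $A$, the Clarke subdifferential of the oriented distance function omits the origin and generates the Clarke normal cone. We give a short direct proof based on a triangle inequality for oriented distances. It shows that the origin is omitted at every point of the space, so their fuzzy optimality conditions hold with nonzero multipliers. The inequality also gives their monotonicity criteria, one of them in finite dimensions only. Counterexamples show that this criterion, and their normal cone estimates away from the boundary, fail in general normed spaces.

## 1. Introduction

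The oriented distance function $\Delta_A$ of Hiriart-Urruty [10] is a standard means of scalarizing vector optimization problems. For convex sets its theory is well developed. Zaffaroni [17] used it to describe several kinds of efficiency, and Liu et al. [11] obtained dual representations (see also Han [9]). Tang and Gao [15] replaced convexity by free disposal: $A+K=A$ for a convex cone $K$. We take as their main theorem the statement that, if $\emptyset\ne A\ne Y$ and $\operatorname{int}K\neq\emptyset$, then

$$0\notin\partial\Delta_A(\bar y)\quad\text{and}\quad N(A;\bar y)=\mathbb R_+\partial\Delta_A(\bar y),\qquad\forall \bar y\in\operatorname{bd}A, \tag{1}$$

in any normed space $Y$ [15, Theorems 4.3 and 4.4].

Their proof shows that $\Delta_A=\Delta_{\operatorname{cl}A}$ and that $\operatorname{cl}A$ is epi-Lipschitz. It then quotes both parts of (1) for epi-Lipschitz sets from Czarnecki and Thibault [8], so the difficulty lies in the quoted theorems. These draw on the work of Hiriart-Urruty [10] and Rockafellar [14] on tangent cones. Earlier versions for closed sets are due to Cornet and Czarnecki [5] in finite dimensions, and to Ćwiszewski and Kryszewski [6] and Bader and Kryszewski [2] in Banach spaces; see the account in [7].

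Our first aim is to prove (1) without this theory. The tool is the inequality

$$\Delta_A(y+z)\le\Delta_C(y)+\Delta_D(z)\qquad\text{whenever } C+D\subseteq A,$$

valid for arbitrary nonempty proper subsets. With $C=A$ and $D=K$ it gives the first part of (1) in one line. With $C$ a small piece of $A$ and $D$ a point, it gives the harder inclusion in the second part. We need no passage to closures, no tangent cone of the complement, and no separate estimates for difference quotients inside $A$, outside $A$ and across the boundary. **The complete proof consists of Lemma 2.1, observation (2) and the proof of Theorem 4.1.**

For convex sets the inequality follows from the dual representation in [9, 11]. Ansari and Sharma [1] studied subadditivity of a generalized oriented distance for co-radiant sets. We have not found the inequality for arbitrary sets in the literature. The device of adding an interior direction to a tangent vector, used in (4), is Rockafellar's [14], and the final polarity argument is standard.

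Our second aim is to recover the other principal results of [15] by the same method. Two of them are false in their stated generality, namely Theorem 3.4 and the normal cone inclusions of Theorem 4.5 away from the boundary. We give counterexamples and prove restricted versions. Neither affects (1).

Sect. 2 contains the inequality. Sect. 3 treats monotonicity, and Sect. 4, which can be read independently of it, proves the main theorem. Sect. 5 derives the optimality conditions, and Sect. 6 concludes.

## 2. Preliminaries

Let $Y$ be a real normed space. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $Y$ and $Y^*$, and $B(y,r):=y+r\mathbb B$. A set $A$ is *nontrivial* if $\emptyset\ne A\ne Y$. Its complement is $A^c$, its negative dual cone is $A^-$, and $A^+:=-A^-$. For nontrivial $A$, put

$$d_A(y):=\inf_{a\in A}\|y-a\|,\qquad \Delta_A:=d_A-d_{A^c}.$$

Thus $\Delta_A$ is negative on $\operatorname{int}A$, zero on $\operatorname{bd}A$ and positive outside $\operatorname{cl}A$. The definition also gives

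$$d_A=\max\{\Delta_A,0\},\qquad \Delta_{A^c}=-\Delta_A,\qquad \Delta_{tA}(ty)=|t|\Delta_A(y)\quad(t\ne0).$$

If $r>|\Delta_A(y)|$, then both $d_A(y)$ and $d_{A^c}(y)$ are determined by the points of $B(y,r)$. Hence

$$\Delta_{A\cap U}(y)=\Delta_A(y)\qquad\text{if } B(y,r)\subseteq U\text{ for some } r>|\Delta_A(y)|. \tag{2}$$

**Lemma 2.1.** *Let $A,C,D\subseteq Y$ be nontrivial, with $C+D\subseteq A$. Then*

$$\Delta_A(y+z)\le\Delta_C(y)+\Delta_D(z),\qquad\forall y,z\in Y.$$

*Proof.* Put $(S_1,S_2,S_3):=(C,D,-A^c)$ and $(y_1,y_2,y_3):=(y,z,-y-z)$. If the inequality fails, there are numbers $r_i>\Delta_{S_i}(y_i)$ with $r_1+r_2+r_3=0$.

When $r_i>0$, choose $u_i\in\mathbb B$ with $y_i+r_iu_i\in S_i$. Let $u\in\mathbb B$ be the average of these $u_i$ with weights $r_i$, or $u:=0$ if there are none. When $r_i\le0$, the whole ball $B(y_i,|r_i|)$ lies in $S_i$, and we take $u_i:=u$. Then $\sum r_iu_i=(\sum r_i)u=0$, so

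$$0=\sum_{i=1}^3(y_i+r_iu_i)\in C+D-A^c.$$

This contradicts $C+D\subseteq A$. $\square$

The case $C=A$, $D=\{0\}$ is the familiar fact that $\Delta_A$ is 1-Lipschitz.

We recall Clarke's constructions [3]. For a locally Lipschitz function $h$,

$$h^\circ(y;v):=\limsup_{y'\to y,\ t\downarrow0}\frac{h(y'+tv)-h(y')}{t},\qquad \partial h(y):=\{y^*\in Y^*:y^*\le h^\circ(y;\cdot)\}.$$

The function $h^\circ(y;\cdot)$ is continuous and sublinear. It is therefore the support function of $\partial h(y)$, which is nonempty, convex and weak\*-compact.

For $\bar y\in\operatorname{cl}A$, a vector $v$ belongs to the tangent cone $T(A;\bar y)$ if, for all $y_n\to\bar y$ in $\operatorname{cl}A$ and all $t_n\downarrow0$, there are $v_n\to v$ with $y_n+t_nv_n\in A$. The normal cone is $N(A;\bar y):=T(A;\bar y)^-$.

## 3. Monotonicity of the oriented distance function

We call $\Delta_A$ *$K$-nonincreasing* if $\Delta_A(y+k)\le\Delta_A(y)$ for all $y\in Y$ and $k\in K$. We call it *$K$-decreasing* if $\Delta_A(y+k)<\Delta_A(y)$ for all $y\in Y$ and $k\in K\setminus\{0\}$, and *strictly $K$-decreasing* if this strict inequality holds for all $y\in Y$ and $k\in\operatorname{int}K$. Parts (i) and (ii) below are Theorems 3.1, 3.2 and 3.5 of [15].

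**Theorem 3.1.** *Let $A,K\subseteq Y$ be nontrivial.*

*(i) We have*
$$A+K\subseteq A\ \Rightarrow\ \Delta_A\text{ is $K$-nonincreasing}\ \Rightarrow\ \operatorname{cl}A+K\subseteq\operatorname{cl}A\ \Leftrightarrow\ A+K\subseteq\operatorname{cl}A.$$
*In particular, the four conditions are equivalent when $A$ is closed.*

*(ii) If $\operatorname{int}K\ne\emptyset$, then $\Delta_A$ is strictly $K$-decreasing if and only if $\operatorname{cl}A+\operatorname{int}K\subseteq\operatorname{int}A$.*

*(iii) If $\Delta_A$ is $K$-decreasing, then $\operatorname{cl}A+(K\setminus\{0\})\subseteq\operatorname{int}A$. The converse holds if $\dim Y<\infty$.*

*Proof.* Each monotonicity property implies the corresponding inclusion, because $\operatorname{cl}A=\{\Delta_A\le0\}$ and $\operatorname{int}A=\{\Delta_A<0\}$. The equivalence in (i) follows by taking closures. The remaining implications in (i) and (ii) follow from Lemma 2.1 with $C=A$ and with $D=K$ or $D=\operatorname{int}K$, respectively.

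For the converse in (iii), fix $y\in Y$ and $k\in K\setminus\{0\}$, and put $C:=A\cap B(y,|\Delta_A(y)|+1)$. The compact set $\operatorname{cl}C+k$ lies in $\operatorname{int}A$, so $C+B(k,\rho)\subseteq A$ for some $\rho>0$. By Lemma 2.1 and (2), $\Delta_A(y+k)\le\Delta_A(y)-\rho$. $\square$

Theorem 3.4 of [15] asserts the converse in (iii) in every normed space, for sets with nonempty interior. It fails even for closed convex sets in Hilbert space.

**Example 3.1.** In $\ell^2$, let $A:=\{y:y_n\ge-1\ \forall n\}$, $k:=(1/n)_{n\ge1}$ and $K:=\mathbb R_+k$. For $y\in A$ we have $\Delta_A(y)=-\inf_n(1+y_n)$. If $a\in A$ and $t>0$, the numbers $1+a_n+t/n$ are positive and tend to $1$, so $a+tk\in\operatorname{int}A$. Nevertheless, $\Delta_A(k)=\Delta_A(0)=-1$.

## 4. The Clarke subdifferential and the normal cone

The following theorem contains Theorems 4.3 and 4.4 of [15], as well as the dual cone estimate and the boundary case of Theorem 4.5 there. Away from the boundary, $0\notin\partial\Delta_A(y)$ is obtained in [15] only for nearly convex sets.

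**Theorem 4.1.** *Let $A\subseteq Y$ be nontrivial and free disposal with respect to a convex cone $K$ with $\operatorname{int}K\ne\emptyset$. Then:*

*(i) $\partial\Delta_A(y)\subseteq(K^-\setminus\{0\})\cap\mathbb B^*$ for every $y\in Y$.*

*(ii) $N(A;\bar y)=\mathbb R_+\partial\Delta_A(\bar y)$ for every $\bar y\in\operatorname{bd}A$.*

*(iii) A point $\bar y\in\operatorname{cl}A$ lies in $\operatorname{bd}A$ if and only if $N(A;\bar y)\ne\{0\}$.*

*Proof.* (i) Since $A+K=A$, we have $K\neq Y$, and Lemma 2.1 gives

$$\Delta_A(y'+tv)-\Delta_A(y')\le t\Delta_K(v),\qquad\forall y',v\in Y,\ t>0.$$

Hence every $y^*\in\partial\Delta_A(y)$ satisfies $\langle y^*,v\rangle\le\Delta_K(v)$ for all $v$. The right side is at most $\|v\|$, is nonpositive on $K$, and is negative on $\operatorname{int}K$. This proves (i).

(ii) We show that

$$T(A;\bar y)=\{v:\Delta_A^\circ(\bar y;v)\le0\}. \tag{3}$$

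Let $\Delta_A^\circ(\bar y;v)\le0$, $y_n\to\bar y$ in $\operatorname{cl}A$ and $t_n\downarrow0$. As $\Delta_A(y_n)\le0$,

$$d_A(y_n+t_nv)\le\max\{\Delta_A(y_n+t_nv)-\Delta_A(y_n),0\}=o(t_n).$$

Thus $v\in T(A;\bar y)$.

Conversely, let $v\in T(A;\bar y)$ and $k\in\operatorname{int}K$. Given $a_n\to\bar y$ in $A$ and $t_n\downarrow0$, choose $v_n\to v$ with $a_n+t_nv_n\in A$. For large $n$,

$$a_n+t_n(v+k)=(a_n+t_nv_n)+t_n(k+v-v_n)\in A+K\subseteq A.$$

Since the sequences were arbitrary, there is $\delta>0$ such that

$$\big(A\cap B(\bar y,\delta)\big)+t(v+k)\subseteq A,\qquad 0<t<\delta. \tag{4}$$

If $\|y-\bar y\|<\delta/2$, then $|\Delta_A(y)|<\delta/2$. So Lemma 2.1 with $D=\{t(v+k)\}$, followed by (2), gives

$$\Delta_A(y+t(v+k))\le\Delta_{A\cap B(\bar y,\delta)}(y)=\Delta_A(y).$$

Hence $\Delta_A^\circ(\bar y;v+k)\le0$, and letting $k\to0$ proves (3).

By (3) and the bipolar theorem, $N(A;\bar y)$ is the weak\* closure of $\mathbb R_+\partial\Delta_A(\bar y)$. This cone is already weak\*-closed, being generated by a weak\*-compact set that omits $0$.

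(iii) At boundary points, apply (i) and (ii). At interior points, $T(A;\bar y)=Y$. $\square$

**Remark 1.** The argument also proves the epi-Lipschitz form of (1), which [15] takes from [8]. Let $\bar y\in\operatorname{bd}A$, and suppose that $(A\cap U)+tB(k,\rho)\subseteq A$ for some neighborhood $U$ of $\bar y$, some $k\in Y$ and $\rho>0$, and all small $t>0$. Lemma 2.1 and (2) give $\Delta_A^\circ(\bar y;k)\le-\rho$, so $0\notin\partial\Delta_A(\bar y)$. For each $s>0$, inclusion (4) holds with $sk$ in place of $k$, because

$$a_n+t_n(v+sk)=(a_n+t_nv_n)+st_n\big(k+(v-v_n)/s\big).$$

Let $s\downarrow0$ and finish as before.

We turn to points off the boundary. For nontrivial $G$, write $G(\bar y):=\{y:d_G(y)\le d_G(\bar y)\}$. Under the assumptions of Theorem 4.1, Theorem 4.5 of [15] also asserts that

$$\partial\Delta_A(\bar y)\subseteq\begin{cases}N(A(\bar y);\bar y),&\bar y\notin\operatorname{cl}A,\\ -N(A^c(\bar y);\bar y),&\bar y\in\operatorname{int}A.\end{cases} \tag{5}$$

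This is false without a further hypothesis.

**Example 4.1.** In $\mathbb R^3$ with the $\ell^1$ norm, put

$$g(y):=\min\{y_3+|y_2|,\ \tfrac12y_3-|y_1|\},\qquad A:=\{g\le-1\},$$

and let $K:=\{k:k_3+2|k_1|+|k_2|\le0\}$, a solid convex cone. Both functions in the minimum are $K$-nonincreasing, so $A+K=A$. Both are 1-Lipschitz and, from any point, decrease at unit rate along some coordinate ray. Hence $d_A=\max\{g+1,0\}$.

At $\bar y=0\notin\operatorname{cl}A$ we get $A(0)=\{g\le0\}=\{y:y_3\le2|y_1|\}$, so $e_2:=(0,1,0)\in T(A(0);0)$. However,

$$g(0,t,-2t)-g(0,0,-2t)=t,\qquad t>0.$$

Thus $\Delta_A^\circ(0;e_2)=1$, and the first inclusion in (5) fails. The second fails for the set $A^c$ and the cone $-K$.

Recall that $A$ is *nearly convex* if it lies between a convex set and its closure. Together with Theorem 4.1, the next result contains Theorem 4.6 of [15].

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, (5) holds if $A$ is nearly convex or if the norm comes from an inner product.*

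*Proof.* Put $h:=\Delta_A$ and $P:=K$ if $\bar y\notin\operatorname{cl}A$. Put $h:=-\Delta_A$ and $P:=-K$ if $\bar y\in\operatorname{int}A$. With $L:=\{h\le h(\bar y)\}$, we must show that $h^\circ(\bar y;v)\le0$ for every $v\in T(L;\bar y)$.

We first check that $h$ or $-h$ is regular at $\bar y$, meaning that its one-sided directional derivatives exist and equal its Clarke derivatives. If $A$ is nearly convex, then $sA+(1-s)A\subseteq\operatorname{cl}A\subseteq A-k$ for $0<s<1$ and $k\in\operatorname{int}K$. Lemma 2.1 gives

$$\Delta_A(sy+(1-s)z+k)\le s\Delta_A(y)+(1-s)\Delta_A(z).$$

Letting $k\to0$ shows that $\Delta_A$ is convex, hence regular. In an inner product space, $h=d_G>0$ near $\bar y$, with $G=A$ or $G=A^c$. The function $\|\cdot\|^2-d_G^2$ is a supremum of affine functions, so it is convex. Therefore $-h^2$, and with it $-h$, is regular at $\bar y$.

By Lemma 2.1, $h$ is $P$-nonincreasing and strictly $P$-decreasing. So $L+P\subseteq L$ and $\bar y\notin\operatorname{int}L$. Let $v\in T(L;\bar y)$ and $w:=v+k$ with $k\in\operatorname{int}P$. The proof of (4) applies to $L$ and yields, for small $t>0$,

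$$h(\bar y+tw)\le h(\bar y)\le h(\bar y-tw).$$

Indeed, if the second inequality failed, $\bar y-tw$ would be interior to $L\cap B(\bar y,\delta)$, and $\bar y$ would be interior to $L$. Regularity of $h$ or $-h$ now gives $h^\circ(\bar y;w)=(-h)^\circ(\bar y;-w)\le0$. Let $k\to0$. $\square$

## 5. Optimality conditions with nonzero multipliers

Let $X$ and $Y$ be Banach spaces, and consider

$$\text{(VP)}\qquad \min f(x)\quad\text{subject to } x\in S,$$

where $f:X\to Y$ and $S\subseteq X$. For $E\subseteq Y$, a point $\bar x\in S$ is *weakly $E$-efficient* if $(f(S)-f(\bar x))\cap(-\operatorname{int}E)=\emptyset$. The map $f$ is *strictly Lipschitz* if it is locally Lipschitz and the quotients $(f(x_n+t_nv)-f(x_n))/t_n$ have a norm convergent subsequence whenever $v\in X$, $(x_n)$ converges and $t_n\downarrow0$.

The next theorem contains Theorems 5.4 and 5.5 of [15], where the multiplier is asserted to be nonzero only for convex $E$. The use of Ekeland's principle follows [15], and the chain rule in the proof is known [13, 16]. The improvement comes from Theorem 4.1(i).

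**Theorem 5.1.** *Let $S$ be closed and $f$ strictly Lipschitz. Let $E$ be nontrivial and free disposal with respect to a convex cone $K$ with $\operatorname{int}K\ne\emptyset$. Assume that $0\notin\operatorname{int}E$, and put $\varepsilon:=\Delta_{-E}(0)$. If $\bar x$ is weakly $E$-efficient, then for each $\lambda>0$ there is $\hat x\in S\cap B(\bar x,\lambda)$ such that*

$$\Lambda:=\partial\Delta_{-E}(f(\hat x)-f(\bar x))\subseteq K^+\setminus\{0\}$$

*and the following hold.*

*(i) $0\in\overline{\operatorname{conv}}^{\,w^*}\bigcup_{y^*\in\Lambda}\partial(y^*\circ f)(\hat x)+\frac\varepsilon\lambda\mathbb B_{X^*}+N(S;\hat x)$.*

*(ii) If $f$ is continuously Fréchet differentiable, then $0\in\nabla f(\hat x)^*y^*+\frac\varepsilon\lambda\mathbb B_{X^*}+N(S;\hat x)$ for some $y^*\in\Lambda$.*

*(iii) If $X$ and $Y$ are Asplund spaces, then $0\in\partial_M(y^*\circ f)(\hat x)+\frac\varepsilon\lambda\mathbb B_{X^*}+N_M(S;\hat x)$ for some $y^*\in\Lambda$, where $\partial_M$ and $N_M$ are the Mordukhovich subdifferential and normal cone.*

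*Proof.* The inclusion for $\Lambda$ is Theorem 4.1(i) for $-E$ and $-K$. Put $g:=\Delta_{-E}(\cdot-f(\bar x))$ and $\varphi:=g\circ f$. Then $\varphi\ge0$ on $S$ and $\varphi(\bar x)=\varepsilon$. By Ekeland's principle [4], some $\hat x\in S\cap B(\bar x,\lambda)$ minimizes $\varphi+\frac\varepsilon\lambda\|\cdot-\hat x\|$ on $S$; if $\varepsilon=0$, take $\hat x=\bar x$. Clarke's necessary condition and sum rule [3] give

$$0\in\partial\varphi(\hat x)+\tfrac\varepsilon\lambda\mathbb B_{X^*}+N(S;\hat x). \tag{6}$$

Given $v\in X$, choose $x_n\to\hat x$ and $t_n\downarrow0$ realizing $\varphi^\circ(\hat x;v)$, such that the difference quotients of $f$ converge to some $w$. Since $g$ is Lipschitz, there is $y^*\in\Lambda$ with

$$\varphi^\circ(\hat x;v)\le g^\circ(f(\hat x);w)=\langle y^*,w\rangle\le(y^*\circ f)^\circ(\hat x;v).$$

By separation, $\partial\varphi(\hat x)$ lies in the closed convex hull in (i), which proves (i). In case (ii), the union is the convex weak\*-compact set $\nabla f(\hat x)^*\Lambda$, so (ii) follows.

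For (iii) we use three standard facts in Asplund spaces [12]. Condition (6) holds with $\partial_M$ and $N_M$. For Lipschitz $g$ and strictly Lipschitz $f$,

$$\partial_M(g\circ f)(\hat x)\subseteq\bigcup_{y^*\in\partial_Mg(f(\hat x))}\partial_M(y^*\circ f)(\hat x).$$

Finally, $\partial_Mg(f(\hat x))\subseteq\partial g(f(\hat x))=\Lambda$. $\square$

## 6. Conclusion

An elementary triangle inequality replaces the theory of epi-Lipschitz sets in the proof of Tang and Gao's boundary theorem, with no additional hypothesis. For nontrivial sets that are free disposal with respect to a solid convex cone, it also shows that no Clarke subgradient of the oriented distance vanishes, which gives nonzero multipliers without convexity. Two further statements of [15] fail in general. We proved the criterion for $K$-decrease in finite dimensions, and the inclusions (5) for nearly convex sets and in inner product spaces.

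## References

[1] Q. H. Ansari and P. K. Sharma, Some properties of generalized oriented distance function and their applications to set optimization problems, *J. Optim. Theory Appl.*, **193** (2022), 247–279.

[2] R. Bader and W. Kryszewski, On the solution sets of differential inclusions and the periodic problem in Banach spaces, *Nonlinear Anal.*, **54** (2003), 707–754.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] F. H. Clarke, *Functional Analysis, Calculus of Variations and Optimal Control*, Springer, London, 2013.

[5] B. Cornet and M.-O. Czarnecki, Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$, *Nonlinear Anal.*, **37** (1999), 139–160.

[6] A. Ćwiszewski and W. Kryszewski, Equilibria of set-valued maps: a variational approach, *Nonlinear Anal.*, **48** (2002), 707–746.

[7] M.-O. Czarnecki and A. N. Gudovich, Representations of epi-Lipschitzian sets, arXiv:0903.0711.

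[8] M.-O. Czarnecki and L. Thibault, Sublevel representations of epi-Lipschitz sets and other properties, *Math. Program.*, **168** (2018), 555–569.

[9] Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781.

[10] J.-B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, *Math. Oper. Res.*, **4** (1979), 79–97.

[11] C. G. Liu, K. F. Ng and W. H. Yang, Merit functions in vector optimization, *Math. Program.*, **119** (2009), 215–237.

[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation. I. Basic Theory*, Springer, Berlin, 2006.

[13] D. Ralph, A chain rule for nonsmooth composite functions via minimisation, *Bull. Austral. Math. Soc.*, **49** (1994), 129–137.

[14] R. T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.*, **32** (1980), 257–280.

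[15] L. Tang and Y. Gao, Some properties of nonconvex oriented distance function and applications to vector optimization problems, *J. Ind. Manag. Optim.*, **17** (2021), 485–500.

[16] L. Thibault, On compactly Lipschitzian mappings, in *Recent Advances in Optimization*, Lecture Notes in Econ. and Math. Systems, 452, Springer, Berlin, 1997, 356–364.

[17] A. Zaffaroni, Degrees of efficiency and degrees of minimality, *SIAM J. Control Optim.*, **42** (2003), 1071–1086.
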